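\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\btr}{\operatorname{bTr}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Teff}{T_{\rm eff}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The detection limit for time-lagged correlations of low-dimensional signals in Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when time-lagged correlations can be detected in $N$ time series of length $T$, with $N/T$ tending to a limit in $(0,1)$. The data are an unknown linear mixture of Gaussian white noise and a Gaussian signal of fixed dimension. The covariance of the signal is any positive definite matrix obeying mild norm bounds, and lags may be comparable with $T$. Such data can be told from white noise with vanishing error, uniformly in the mixing, if and only if $N+\Teff\le T+o(T)$. Here $\Teff$ is a matrix version of Bartlett's effective sample size. For signals strictly on the other side of this threshold we find the exact asymptotic minimax error, over all tests, of deciding between any two of them, for instance between a signal and its time reversal. Strictly on the detectable side, a signal that has bounded covariance or is stationary and ergodic is revealed by the smallest eigenvalue of a whitened block matrix.
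\end{abstract}

\tableofcontents

\section{Introduction}

Since the work of Granger~\cite{GRANGER}, the influence of one time series on another has been read from their correlations at unequal times. The main danger of this practice is older. Yule~\cite{YULE} saw that unrelated series often look correlated, and Bartlett~\cite{BARTLETT} computed the variance of such nonsense correlations. For two independent series of length $T$ with autocorrelations $R_\tau$, it is that of a white sample of size $T/\sum_\tau R_\tau^2$. When the number $N$ of recorded series is comparable with $T$, nonsense correlations fill the whole spectrum of the empirical lagged correlation matrix.

Nowak and Tarnowski~\cite{NT} compared several random matrix benchmarks for this spectrum, among them symmetrization and the whitening of~\cite{BOUCHAUD}. They derived by diagrams the complex spectrum of the sandwich $\frac1TXAX^\dagger$ for any $A$, and from it the spectral radius for lags of order $T$. The purpose of such benchmarks is to decide whether lagged dependence is present. It is therefore natural to ask how weak a dependence can be found by \emph{any} method, and which matrix should be diagonalized to find it. Four lines of work bear on this question.\\
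(i) \textit{Limit spectra.} The limit law of the complex eigenvalues under white noise was established in~\cite{BH,YY}. In~\cite{BH} it was turned into a test, which was compared with others by simulation.\\
(ii) \textit{Particular statistics.} The transition at which a factor produces an outlying singular value of a lagged covariance matrix was found in~\cite{LWY}. Tests based on squared lagged covariances are analyzed in~\cite{LLYY,CHLL}.\\
(iii) \textit{Likelihood ratios.} For independent observations, the optimal power against weak spikes was found by Onatski, Moreira and Hallin~\cite{OMH} and by Johnstone and Onatski~\cite{JO}. The latter paper is the closest to ours, since it allows an unknown noise covariance. It treats a single spike and invariant tests, by means of exact hypergeometric formulas.\\
(iv) \textit{Index models.} Optimal spectral methods are known for regression on one hidden direction~\cite{MM,DBMM} and on several~\cite{TROIANI,KZM,DEF,KMP}. An operator of the same form as our $\Phi$ below appears in~\cite{TROIANI}. With several directions these works give thresholds for classes of algorithms, for independent samples with known covariance.

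Here we solve the testing problem for a Gaussian signal of fixed dimension mixed with Gaussian white noise by a completely unknown matrix, in the limit where $N/T$ converges in $(0,1)$. In the spirit of~\cite{NT}, the temporal structure is an arbitrary covariance matrix, subject only to the bounds~\eqref{eq:reg}. Theorem~\ref{thm:main} says that reliable detection is possible exactly when
\[
N+\Teff\le T+o(T),
\]
where $\Teff$ is Bartlett's sample size, extended to vector signals. Strictly beyond this boundary it gives the smallest error attainable by any test, in terms of determinants of fixed size. Theorem~\ref{thm:spec} shows that, for bounded or stationary ergodic signals, a whitened version of the block sandwich of~\cite{NT} succeeds everywhere strictly inside the boundary.

Bartlett's number appears because the second moment of the likelihood ratio is an exponential moment of the nonsense correlation between two independent copies of the signal. Bartlett's formula controls only small values of this correlation. Our main new tool, Lemma~\ref{lem:interp}, shows by interpolation that the same number controls its large deviations.

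Several devices are borrowed. Truncation of a second moment is standard, see for example~\cite{PWBM}. Proving minimaxity with a prior for the triangular group goes back to Giri, Kiefer and Stein~\cite{GKS}. Our bound on the spectral edge is a matrix-valued form of the barrier method~\cite{BSS,SV,CT}, and the choice of template in Theorem~\ref{thm:spec} parallels the preprocessing in~\cite{MM}.

Section~\ref{sec:model} defines the model and states the main theorem, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:spec} treats the spectral test, and Section~\ref{sec:examples} works out examples with fixed and with deep lags. The longer estimates are proved in the appendices.

\textit{Notation.} Matrices are real unless stated otherwise. We write $\langle A,B\rangle=\Tr A^\top B$, $\|\cdot\|_p$ for Schatten norms and $\|\cdot\|$ for the operator norm. Calligraphic letters denote block matrices. Most act on $\R^k\otimes\R^T$, which we identify with the $k\times T$ matrices. A $k\times k$ matrix $B$ acts there as $B\otimes1_T$, and the block trace $\btr$ is the partial trace over time. Scalars stand for multiples of the identity. A frame is a matrix with orthonormal rows. Throughout, $k$ is fixed,
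\[
r=N/T,\qquad \gamma=(1-r)/r,
\]
and $r$ has a limit in $(0,1)$. Positive constants $c,C$ do not depend on $T$.

\section{Hidden signals and their effective sample size}\label{sec:model}

\subsection{The model}

A \emph{signal} is a sequence, indexed by $T$, of centered Gaussian $k\times T$ matrices $F$ whose covariance $\cS$ is positive definite and satisfies
\begin{equation}\label{eq:reg}
\btr\cS=T1_k,\qquad \Tr\cS^2=O(T),\qquad\|\cS\|=o(\sqrt T).
\end{equation}
We observe
\begin{equation}\label{eq:model}
X=M\begin{pmatrix}F\\ Z\end{pmatrix},
\end{equation}
where $Z$ is an independent $(N-k)\times T$ standard Gaussian matrix and $M$ is an unknown invertible matrix. The first condition in \eqref{eq:reg} is a normalization which can be absorbed in $M$. The case $\cS=1$ is white noise with an arbitrary equal-time covariance. Two signals can be given the same $k$ by adding white rows.

This is the model of second order source separation~\cite{VN}. Gaussian dynamic factor models with white idiosyncratic noise take this form, and so do autoregressions whose coefficients have bounded total rank. In both cases one whitens the noise and rotates the relevant directions into the first $k$ coordinates.

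For a stationary signal with columns $f_t$ put $R_\tau=\E f_{t+\tau}f_t^\top$, so that $R_0=1$. If $\sum_\tau\|R_\tau\|^2<\infty$, then \eqref{eq:reg} holds, because $\|\cS\|\le\sum_{|\tau|<T}\|R_\tau\|$.

The difficulty of deciding between two signals is measured by
\[
\Err(\cS,\cS')=\inf_\phi\Big[\sup_M\E_{\cS,M}(1-\phi(X))+\sup_M\E_{\cS',M}\,\phi(X)\Big],
\]
where $\phi$ runs over all measurable functions with values in $[0,1]$. Blind guessing has error $1$.

\subsection{Bartlett's operator}

Write $\Delta=\cS-1$, with $k\times k$ blocks $\Delta_{ts}$. For two signals define an operator on $k\times k$ matrices by
\[
\Phi_{\cS\cS'}(B)=\frac1T\btr(\Delta B\Delta'),\qquad\text{that is,}\qquad
\Phi_{\cS\cS'}=\frac1T\sum_{t,s}\Delta_{ts}\otimes\Delta'_{ts}.
\]
It is symmetric, and
\begin{equation}\label{eq:form}
\langle B,(1+\Phi_{\cS\cS'})B\rangle=\frac1T\Tr(B^\top\cS B\cS').
\end{equation}
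Thus $1+\Phi_{\cS\cS'}$ is the covariance of $FF'^\top/\sqrt T$ for independent $F,F'$. Put
\[
\Lambda=\Lambda(\cS)=\|\Phi_{\cS\cS}\|,\qquad \Teff=\frac{T}{1+\Lambda}.
\]
By \eqref{eq:reg}, $\Lambda$ is bounded. For a stationary signal
\begin{equation}\label{eq:stat}
\Phi_{\cS\cS}=\sum_{0<|\tau|<T}\Big(1-\frac{|\tau|}{T}\Big)R_\tau\otimes R_\tau .
\end{equation}

\begin{lemma}\label{lem:phi}
For each $j\ge1$, $\Tr\Phi_{\cS\cS'}^j$ is a positive semidefinite kernel in $(\cS,\cS')$. The number $\Lambda(\cS)$ is an eigenvalue of $\Phi_{\cS\cS}$. Moreover $\|\Phi_{\cS\cS'}\|^2\le\Lambda(\cS)\Lambda(\cS')$.
\end{lemma}

\begin{proof}
The first claim follows from
\begin{equation}\label{eq:trace}
\Tr\Phi_{\cS\cS'}^j=T^{-j}\sum\Tr(\Delta_{t_1s_1}\cdots\Delta_{t_js_j})\Tr(\Delta'_{t_1s_1}\cdots\Delta'_{t_js_j}).
\end{equation}
If $\Lambda$ were not an eigenvalue, $\Tr\Phi_{\cS\cS}^j$ would be negative for large odd $j$. Finally take a singular value decomposition $B=O_1DO_2^\top$. Then $\Tr(B^\top\Delta B\Delta')$ is the inner product of $D^{1/2}O_1^\top\Delta O_1D^{1/2}$ and $D^{1/2}O_2^\top\Delta'O_2D^{1/2}$. With $P=O_1DO_1^\top$, the squared norm of the first factor is $T\langle P,\Phi_{\cS\cS}P\rangle\le T\Lambda(\cS)\|B\|_2^2$. The second is bounded in the same way.
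\end{proof}

\subsection{The detection limit}

Call a signal \emph{subcritical} if $\limsup\gamma\Lambda<1$, or equivalently $N+\Teff\ge(1+c)T$ for large $T$. For two subcritical signals put
\[
\kappa(\cS,\cS')=-\tfrac12\log\det(1-\gamma\Phi_{\cS\cS'}).
\]
The row space $W\subset\R^T$ of $X$ does not depend on $M$. Under white noise it is a uniformly distributed $N$-dimensional subspace. Let $L_\cS(W)$ be its density under \eqref{eq:model} with respect to the uniform law.

\begin{theorem}\label{thm:main}
Let $\cS,\cS'$ be Gaussian signals of fixed dimension satisfying \eqref{eq:reg}, and let $N/T$ converge in $(0,1)$.

(a) Suppose both are subcritical. Under white noise, $(\log L_\cS,\log L_{\cS'})$ is asymptotically Gaussian, with covariance kernel $\kappa$ and with each mean equal to minus half the variance. The minimax error over all tests is
\begin{gather*}
\Err(\cS,\cS')=\erfc\big(d/\sqrt8\big)+o(1),\\
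d^2=\kappa(\cS,\cS)+\kappa(\cS',\cS')-2\kappa(\cS,\cS').
\end{gather*}
Against white noise, $d^2=-\frac12\log\det(1-\gamma\Phi_{\cS\cS})$.

(b) $\Err(\cS,1)\to0$ if and only if $\liminf\gamma\Lambda(\cS)\ge1$, that is, if and only if $N+\Teff\le T+o(T)$.
\end{theorem}

\section{The optimal error for an arbitrary covariance}\label{sec:proof}

\subsection{Replicas and nonsense correlations}

Let $\ell_\cS$ be the density of $F$ with respect to the standard Gaussian law, and let $\E_0$ denote expectation under white noise. Given its row space $W$, the first $k$ rows of a standard Gaussian $N\times T$ matrix have the law of $G^{1/2}V$. Here $G$ is a $k\times k$ Wishart matrix with $T$ degrees of freedom and $V$ is an independent uniform $k$-frame in $W$. Let $F_i=G_i^{1/2}V_i$ be independent copies given $W$, and let $\E_W$ be the average over them. Then
\[
L_\cS=\E_W\,\ell_\cS(F_1).
\]
The \emph{overlap} of $F_i$ and $F_j$ is
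\[
\rho_{ij}=V_iV_j^\top=(F_iF_i^\top)^{-1/2}F_iF_j^\top(F_jF_j^\top)^{-1/2}.
\]
Its singular values are their sample canonical correlations. Put $\mathcal R=(\rho_{ij})_{i,j\le m}$.

\begin{lemma}\label{lem:rep}
For fixed $m$, signals $\cS_1,\dots,\cS_m$ and $\chi=\chi(F_1,\dots,F_m,W)\ge0$,
\begin{equation}\label{eq:rep}
\E_0\E_W\Big[\chi\prod_i\ell_{\cS_i}(F_i)\Big]=c_m\,\E\big[\chi\,(\det\mathcal R)^{-(T-N)/2}\big].
\end{equation}
On the right the $F_i$ are independent with covariances $\cS_i$, and $W$ is uniform among the $N$-dimensional subspaces containing their rows. The constant satisfies $c_m=r^{p/2}+o(1)$, where $p=k^2\binom m2$.
\end{lemma}

\begin{proof}
Normalize the diagonal blocks of a Wishart matrix. Its density~\cite{MUIR} shows that the Gram matrix of $m$ independent uniform $k$-frames in $\R^n$ has density proportional to $(\det\mathcal R)^{(n-mk-1)/2}$ in its $p$ free entries. By Laplace's method the normalizing factor is asymptotic to $(n/2\pi)^{p/2}$.

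Compare $m$ frames drawn in one uniform $W$ with $m$ frames drawn independently in $\R^T$. Both laws are $O(T)$-invariant, and $\mathcal R$ determines the orbit. Their relative density is therefore the ratio of the above densities for $n=N$ and $n=T$. By invariance, given the frames, $W$ is uniform among the subspaces containing them. Independent uniform frames in $\R^T$ make the $F_i$ independent standard Gaussian matrices, and the factors $\ell_{\cS_i}$ change their covariances to $\cS_i$.
\end{proof}

For $m=2$ the weight in \eqref{eq:rep} is $e^{(T-N)I(\rho_{12})}$, where for a strict contraction $K$ of any size
\[
I(K)=-\tfrac12\log\det(1-K^\top K)=\sum_{j\ge1}\frac{\|K\|_{2j}^{2j}}{2j}.
\]
The function $I$ is convex, being $-\frac12\log\det\left(\begin{smallmatrix}1&K\\K^\top&1\end{smallmatrix}\right)$.

\subsection{An interpolation inequality}

Given two signals, let $T_*$ be the smaller of their effective sample sizes, and put
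\[
\Psi(\cK)=\frac1T\btr\big(\cS^{1/2}\cK\cS'^{1/2}\big).
\]
A jointly Gaussian coupling of $F$ and $F'$ with cross-covariance $\cS^{1/2}\cK\cS'^{1/2}$ has mutual information $I(\cK)$ and produces the mean correlation $\Psi(\cK)$. The next lemma says that any correlation costs at least as much information as in a white sample of size $T_*$.

\begin{lemma}\label{lem:interp}
If $\|\cK\|<1$, then $\|\Psi(\cK)\|<1$ and $I(\cK)\ge T_*\,I(\Psi(\cK))$.
\end{lemma}

\begin{proof}
Extend $\Psi$ linearly to complex matrices. For unit vectors $v,v'\in\mathbb C^k$,
\[
v^*\Psi(\cK)v'=\frac1T\sum_t\big(\cS^{1/2}(v\otimes e_t)\big)^*\,\cK\,\cS'^{1/2}(v'\otimes e_t).
\]
The Cauchy--Schwarz inequality and $\btr\cS=\btr\cS'=T$ give $\|\Psi(\cK)\|\le\|\cK\|$. The adjoint map is $\Psi^*(B)=T^{-1}\cS^{1/2}B\cS'^{1/2}$, so $\Psi\Psi^*=T^{-1}(1+\Phi_{\cS\cS'})$. By Lemma~\ref{lem:phi}, $\|\Psi(\cK)\|_2^2\le\|\cK\|_2^2/T_*$.

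The Riesz--Thorin theorem for Schatten classes~\cite{SIMON} bounds the $q\to q$ norm of a linear map by $\|\Psi\|_{2\to2}^{2/q}\|\Psi\|_{\infty\to\infty}^{1-2/q}$ for $q\ge2$. Hence
\[
\|\Psi(\cK)\|_q^q\le\|\cK\|_q^q/T_*\qquad(q\ge2).
\]
Divide by $q$ and sum over even $q$.
\end{proof}

In Appendix~\ref{app:tail} we deduce the following estimate.

\begin{proposition}\label{prop:tail}
Let $F,F'$ be independent subcritical signals with overlap $\rho$. There are sets $\Omega,\Omega'$, containing $F$ and $F'$ respectively with probability $1-o(1)$, such that
\[
\lim_{K\to\infty}\limsup_{T\to\infty}\E\Big[e^{(T-N)I(\rho)};\ F\in\Omega,\ F'\in\Omega',\ \|\rho\|_2>K/\sqrt T\Big]=0 .
\]
\end{proposition}

When $\cS=\cS'$ we replace both sets by their intersection.

\subsection{Moments and limit law of the likelihood ratio}\label{sec:limit}

We prove the first assertion of Theorem~\ref{thm:main}(a). We may pass to a subsequence along which $\Phi_{\cS\cS}$, $\Phi_{\cS\cS'}$ and $\Phi_{\cS'\cS'}$ converge. In this subsection $\Phi,r,\gamma,\kappa$ denote the limits.

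\textit{Uniform integrability.} For a subcritical signal, $\E_W[(\ell_\cS1_\Omega)(F_1)]$ has a bounded second moment by Lemma~\ref{lem:rep} and Proposition~\ref{prop:tail}. It differs from $L_\cS$ by a nonnegative variable of mean $\mathbb P(F\notin\Omega)\to0$. So $L_\cS$ is uniformly integrable. This applies also to a direct sum $\cS_1\oplus\dots\oplus\cS_m$ of subcritical signals. Indeed its operator is $\bigoplus_{i,j}\Phi_{\cS_i\cS_j}$, so it is subcritical by Lemma~\ref{lem:phi}.

\textit{Moments.} For rational $u\in[0,1]$ the signals $1+u\Delta$ and $1+u\Delta'$ are subcritical. Along a further subsequence their likelihood ratios converge jointly in law to variables $Y_u,Y'_u$. Choose $\cS_1,\dots,\cS_m$ among these signals, with repetitions allowed, and put
\[
L^K=\E_W\Big[\prod_i\ell_{\cS_i}(F_i);\ \|\rho_{ij}\|_2\le K/\sqrt T\text{ for all }i<j\Big].
\]
On the event in this formula,
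\[
(\det\mathcal R)^{-(T-N)/2}=\exp\Big(\frac{1-r}2\sum_{i<j}T\|\rho_{ij}\|_2^2+o(1)\Big).
\]
Testing \eqref{eq:rep} against functions of $W$ shows that $L^K\le C_KL_{\cS_1\oplus\dots\oplus\cS_m}$. Thus $L^K$ is uniformly integrable.

For independent signals, the matrices $F_iF_j^\top/\sqrt T$, $i<j$, converge to independent centered Gaussian matrices $\xi_{ij}$ with covariances $1+\Phi_{\cS_i\cS_j}$. Indeed they are uncorrelated, and any linear combination of their entries is a quadratic form in standard Gaussian variables whose matrix has norm $o(1)$ by \eqref{eq:reg}. Since $F_iF_i^\top/T\to1$, the matrices $\sqrt T\rho_{ij}$ have the same limit. Therefore
\begin{equation}\label{eq:mom}
\lim_{K\to\infty}\lim_{T\to\infty}\E_0L^K=\prod_{i<j}r^{k^2/2}\,\E e^{(1-r)\|\xi_{ij}\|_2^2/2}=\exp\sum_{i<j}\kappa(\cS_i,\cS_j).
\end{equation}
On the other hand,
\[
0\le\prod_iL_{\cS_i}-L^K\le\sum_{i<j}\E_W\big[\ell_{\cS_i}(F_i)\ell_{\cS_j}(F_j);\|\rho_{ij}\|_2>K/\sqrt T\big]\prod_{l\ne i,j}L_{\cS_l}.
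\]
The right side tends to zero in probability as $T\to\infty$ and then $K\to\infty$. For the part with $F_i\in\Omega$ and $F_j\in\Omega'$ this follows from Lemma~\ref{lem:rep} and Proposition~\ref{prop:tail}. The rest is bounded by tight variables times variables of vanishing mean. Hence, in a joint subsequential limit, the $L^K$ increase to the limit of $\prod_iL_{\cS_i}$. By monotone convergence, \eqref{eq:mom} gives all joint moments of the $Y_u,Y'_u$.

\textit{Identification.} A lognormal law is not determined by its moments, so we use the parameter $u$. By Lemma~\ref{lem:phi} there are independent centered Gaussian pairs $(\xi_j,\xi'_j)$, $j\ge1$, with covariance kernels $\frac{\gamma^j}{2j}\Tr\Phi^j$. Put
\[
\tilde Y_u=\exp\sum_{j\ge1}\big(u^j\xi_j-\tfrac12u^{2j}\E\xi_j^2\big),
\]
and define $\tilde Y'_u$ likewise. These variables have the moments \eqref{eq:mom}. By subcriticality they are analytic in $u$ on a disc of radius greater than $1$, with values in every $L^q$, $q<\infty$. The Taylor coefficients $\tilde H_j$ of $\tilde Y_u$ are $L^q$ limits of divided differences at rational points tending to $0$.

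Even moments of polynomials in the $Y$'s and in the $\tilde Y$'s agree. So the same divided differences of $Y_u$ converge in every $L^q$ to variables $H_j$. Equality of joint moments extends to the $H_j$, and $Y_1=\sum_jH_j$ in $L^2$. The same holds with primes.

Now $H_0=H_0'=1$, and the coefficients of the formal series $\log\sum H_ju^j$ and $\log\sum H'_ju^j$ are polynomials in the $H_j,H'_j$. They have the joint moments of a Gaussian family, and therefore its law. The $H_j,H_j'$ are in turn polynomials in these coefficients. It follows that $(Y_1,Y_1')$ has the law of $(\tilde Y_1,\tilde Y_1')$, which is the assertion.

\subsection{From invariant tests to all tests}

The test which compares $L_\cS$ with $L_{\cS'}$ has total error $\E_0\min(L_\cS,L_{\cS'})$, whatever the mixing. Under the measure tilted by $\tilde Y'_1$, the variable $\log(\tilde Y_1/\tilde Y_1')$ is Gaussian with mean $-d^2/2$ and variance $d^2$. By uniform integrability,
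\begin{equation}\label{eq:min}
\E_0\min(L_\cS,L_{\cS'})=\erfc(d/\sqrt8)+o(1).
\end{equation}

The group $GL(N)$ is not amenable, so tests that use more than $W$ might do better. The group of lower triangular matrices with positive diagonal is amenable, and the Hunt--Stein theorem~\cite[Section 8.5]{LR} applies to it. For any test, it supplies a test invariant under this group whose two maximal error probabilities are no larger. Such a test is a function of the frame $U$ obtained from the rows of $X$ by the Gram--Schmidt process. Under white noise $U$ is uniform. In Appendix~\ref{app:prior} we construct a random mixing for which $U$ is asymptotically no more informative than $W$.

\begin{proposition}\label{prop:prior}
There is a law of $M$ such that, for every subcritical signal, the resulting density $\hat L_\cS$ of $U$ satisfies $\E_0|\hat L_\cS-L_\cS|\to0$.
\end{proposition}

Averaging over this law gives $\Err(\cS,\cS')\ge\E_0\min(\hat L_\cS,\hat L_{\cS'})$. Together with \eqref{eq:min}, this completes part (a).

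For part (b), suppose first that $\liminf\gamma\Lambda<1$. Along a subsequence part (a) applies with bounded $d$, so the error does not vanish.

Suppose now that $\liminf\gamma\Lambda\ge1$, and pass to a subsequence where $\Lambda$ converges. The statistician may append rows of fresh white noise to $X$, so $\Err(\cS,1)$ is nondecreasing in $N$. Increase $N$ until $\gamma\Lambda\to1-\eps$. The new ratio $N/T$ still has a limit in $(0,1)$. Part (a) applies, and by Lemma~\ref{lem:phi}
\[
d^2=\sum_{j\ge1}\frac{\gamma^j}{2j}\Tr\Phi_{\cS\cS}^j\ge-\tfrac14\log\big(1-(\gamma\Lambda)^2\big).
\]
Letting $\eps\to0$ finishes the proof of Theorem~\ref{thm:main}.\qed

\section{A spectral test that reaches the threshold}\label{sec:spec}

A \emph{template} is a sequence of symmetric block matrices $\cS_0$ with $\btr\cS_0=T1_k$ and $c\le\cS_0\le C$. Whiten the data, and define
\[
\mathcal U=1_k\otimes(XX^\top)^{-1/2}X,\qquad
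\lambda(\cS_0)=\lambda_{\min}\big(\mathcal U\,\cS_0^{-1}\,\mathcal U^\top\big).
\]
This is the lowest eigenvalue of the compression of $\cS_0^{-1}$ to $\R^k\otimes W$, so it does not depend on $M$.

For a stationary sequence with $R_0=1$, let $\Lambda_m$ be the norm of \eqref{eq:stat} with $T=m$. The expansion \eqref{eq:trace} shows that the norm of $\sum w_\tau R_\tau\otimes R_\tau$ is nondecreasing in the weights $w_\tau=w_{-\tau}\ge0$. So $\Lambda_m$ increases to a limit $\Lambda_\infty\le\infty$.

\begin{theorem}\label{thm:spec}
Let $N/T$ converge in $(0,1)$, and let the noise be Gaussian.

(a) Under white noise, for every template and $\eps>0$, the probability that $\lambda(\cS_0)<1-r-\eps$ is at most $e^{-cT}$ for large $T$.

(b) Let $\cS$ be a signal with $\|\cS\|=O(1)$ and $\liminf\gamma\Lambda>1$. Put $\cS_0=1+(\gamma\Lambda)^{-3/4}\Delta$. Then $\lambda(\cS_0)\le1-r-c$ with probability $1-o(1)$.

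(c) There is a single test, built from such eigenvalues, with the following properties. It accepts white noise with probability $1-o(1)$. It rejects with probability $1-o(1)$ whenever the columns of $F$ in \eqref{eq:model} come from a fixed centered stationary ergodic sequence with $R_0=1$ and $\lim\gamma\Lambda_\infty>1$. That sequence may have any finite dimension and need not be Gaussian.
\end{theorem}

Let $W_n$ be a uniform $n$-dimensional subspace of $\R^T$, and write $|_n$ for compression to $\R^k\otimes W_n$. Inverses of compressions are extended by zero. The next two lemmas are proved in Appendix~\ref{app:edge}. The first contains part (a).

\begin{lemma}\label{lem:edge}
For every template and $\eps>0$, the inequality $\cS_0^{-1}|_n\ge1-n/T-\eps$ fails with probability at most $e^{-cT}$ for large $T$. This is uniform in $N/2\le n\le T$ and over templates with given bounds.
\end{lemma}

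\begin{lemma}\label{lem:iso}
For a subcritical template put $\cG=(\cS_0^{-1}|_N-1+r)^{-1}$. With probability $1-o(1)$ it exists and $\|\cG\|\le C$. Uniformly over deterministic unit vectors $v$, $\langle v,(\cG-\cS_0)v\rangle\to0$ in probability.
\end{lemma}

\begin{proof}[Proof of (b) and (c)]
Let $\cS_0$ be a subcritical template. Suppose that for some $k\times k$ matrix $B$ the unit vector $h=BF/\|BF\|_2$ satisfies
\begin{equation}\label{eq:crit}
(1-r)\langle h,\cS_0h\rangle\ge1+c
\end{equation}
with probability $1-o(1)$. Condition on $F$ and apply Lemma~\ref{lem:iso} to the row space of $Z$, with $N-k$ in place of $N$. Put $\cB=\cS_0^{-1}-1+(N-k)/T$ and $y=h-\cG\cB h$. Then $y$ lies in $\R^k\otimes W$ and has bounded norm. Since $\cG\cB\cG=\cG$,
\begin{align*}
\langle y,\cB y\rangle&=\langle h,(\cB-\cB\cG\cB)h\rangle=\langle h,(\cB-\cB\cS_0\cB)h\rangle+o(1)\\
&=(1-r)\big(1-(1-r)\langle h,\cS_0h\rangle\big)+o(1)
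\end{align*}
in probability. Hence $\lambda(\cS_0)\le1-r-c'$ for some $c'>0$, with probability $1-o(1)$.

For (b) write $u=(\gamma\Lambda)^{-3/4}$. Then $\cS_0\ge1-u$ is a template. It is subcritical because $\gamma u^2\Lambda=(\gamma\Lambda)^{-1/2}$. Let $B$ be a unit eigenvector of $\Phi_{\cS\cS}$ for the eigenvalue $\Lambda$. By \eqref{eq:form} and Chebyshev's inequality, $\langle h,\cS_0h\rangle=1+u\Lambda+o(1)$. Now \eqref{eq:crit} follows from
\[
(1-r)(1+u\Lambda)=1-r+r(\gamma\Lambda)^{1/4}.
\]

For (c), list all pairs $(\cS_i,\eps_i)$ of the following kind. The number $\eps_i>0$ is rational. The matrix $\cS_i$ is banded block Toeplitz, of any block size, with identity diagonal blocks, rational coefficients and a strictly positive symbol. Reject when $\lambda(\cS_i)<1-r-\eps_i$ for some $i\le J_T$. If $J_T\to\infty$ slowly enough, part (a) shows that white noise is accepted.

Given the ergodic sequence, choose $m$ with $\lim\gamma\Lambda_m>1$ and put $u=\lim(\gamma\Lambda_m)^{-3/4}$. Take the template with off-diagonal blocks $u(1-|\tau|/m)_+R_\tau$. Its symbol is at least $1-u$ by positivity of the Fej\'er kernel. Monotonicity in the weights gives $\Lambda(\cS_0)\le u^2\Lambda_m$, so it is subcritical. With $B$ a unit eigenvector for $\Lambda_m$, the ergodic theorem gives $\langle h,\cS_0h\rangle\to1+u\Lambda_m$, and \eqref{eq:crit} holds as before. These strict inequalities survive a small rational perturbation of the blocks. So some fixed pair in the list causes rejection.
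\end{proof}

\section{Analysis of the threshold}\label{sec:examples}

\subsection{Fixed lags}

Let $p$ independent Gaussian white sources drive one target, each with its own delay:
\[
f_0(t)=\theta\sum_{j=1}^pf_j(t-j)+\sqrt{1-p\theta^2}\,\epsilon(t),\qquad p\theta^2<1,
\]
where $\epsilon$ is independent standard Gaussian noise. In the limit, $\Phi_{\cS\cS}$ annihilates off-diagonal matrix units and acts on diagonal matrices as $\theta^2$ times the adjacency matrix of a star. Its nonzero eigenvalues are $\pm\sqrt p\,\theta^2$. Reliable detection is possible exactly when
\[
\sqrt p\,\theta^2\ge\frac r{1-r}.
\]
Below this value, $d^2=-\frac12\log(1-p\gamma^2\theta^4)$. Links that share a component thus reinforce each other even when they act at different lags. By contrast, any fixed number of independent signals has the threshold of its strongest member, by Lemma~\ref{lem:phi}.

Theorem~\ref{thm:main} also measures how visible the asymmetry of lagged correlations is. Time reversal replaces $R_\tau$ by $R_\tau^\top$. For a subcritical stationary signal tested against its reversal,
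\[
d^2=\log\frac{\det\big(1-\gamma\sum_{\tau\ne0} w_\tau R_\tau\otimes R_\tau^\top\big)}{\det\big(1-\gamma\sum_{\tau\ne0} w_\tau R_\tau\otimes R_\tau\big)},\qquad w_\tau=\Big(1-\frac{|\tau|}T\Big)_+.
\]
For the star this tends to $p\log(1-\gamma^2\theta^4)-\log(1-p\gamma^2\theta^4)$. It vanishes for $p=1$, where reversal only exchanges two hidden rows. It is positive for $p\ge2$ and $\theta\neq0$.

\subsection{Lags comparable with the length of the record}

Let $\tau/T\to\beta\in[0,1)$. A single link of strength $|\theta|<1$ at lag $\tau$ has $\Lambda\to(1-\beta)\theta^2$. It is reliably detectable exactly when
\[
(1-\beta)\theta^2\ge\frac r{1-r}.
\]
If $r\ge(1-\beta)/(2-\beta)$, no such link can be reliably detected, however strong it is. Strictly above the threshold the lag need not be known, since the exponential bound in Lemma~\ref{lem:edge} allows a scan over all $\tau<T$.

For a Gaussian autoregressive mode $f_t=af_{t-\tau}+\sqrt{1-a^2}\,\epsilon_t$ with $|a|<1$, the condition is
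\[
2\sum_{j\ge1}(1-j\beta)_+\,a^{2j}\ge\frac r{1-r}.
\]
At $\beta=0$ it reads $a^2\ge r/(2-r)$. The same sum, with its cusps at $\beta=1/j$, occurs in the equation of~\cite{NT} for the spectral radius $s_{ext}$ of the lagged correlation matrix of pure noise:
\[
\sum_{j\ge1}(1-j\beta)_+\Big(\frac{r}{(1-\beta)s_{ext}}\Big)^{2j}=r .
\]

Stationarity is not needed. For $k=1$ and a diagonal $\cS$ with two values, \eqref{eq:model} is the two-sample covariance problem, and $\gamma\Lambda=1$ is the threshold in~\cite{JO}. Theorem~\ref{thm:main} covers any fixed number of spikes in that problem and removes the restriction to invariant tests.

\section{Conclusions}

For Gaussian signals of fixed dimension satisfying \eqref{eq:reg}, mixed with Gaussian noise in an unknown way, detectability is decided by the sign of $T-N-\Teff$ at leading order. In the subcritical regime, the operators $\Phi$ determine the optimal error of every comparison between two signals. In the strictly supercritical regime, for bounded or stationary ergodic signals, it is enough to compare an eigenvalue of a whitened sandwich with the fixed level $1-N/T$.

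We have not treated non-Gaussian noise or a hidden dimension that grows with $N$. The test which attains the subcritical error is a likelihood ratio test, and we make no claim about its computational cost.

\appendix

\section{Large deviations of nonsense correlations}\label{app:tail}

We prove Proposition~\ref{prop:tail}. Subcriticality means $T_*\ge T-N+cT$. Put $\hat\rho=FF'^\top/T$ and $D=\det(1-\rho^\top\rho)$, so that the weight is $D^{-(T-N)/2}$.

The sets $\Omega,\Omega'$ are defined by finitely many conditions, which we impose as we go. Each has probability $1-o(1)$ by Chebyshev's inequality. The first is $\|FF^\top/T-1\|\le T^{-1/4}$, together with the same for $F'$. It gives $\|\rho-\hat\rho\|_2=o(1)\|\rho\|_2$.

\textit{Small overlaps.} Given $F$, the variable $\sqrt T\langle B,\hat\rho\rangle$ is centered Gaussian with variance $T^{-1}\langle F,B\cS'B^\top F\rangle$. This quantity has mean \eqref{eq:form} and variance at most $2T^{-2}\|B\|^4\|\cS\|^2\Tr\cS'^2=o(1)$. We may thus require that, for $F\in\Omega$, the conditional covariance of $\sqrt{T_*}\hat\rho$ is at most $1+o(1)$. For small fixed $\delta$ and $\|\rho\|_2\le\delta$,
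\[
(T-N)I(\rho)\le\frac{(T-N)\|\rho\|_2^2}{2(1-\delta^2)}\le\frac{1-c}2\,T_*\|\hat\rho\|_2^2 .
\]
So the range $K/\sqrt T<\|\rho\|_2\le\delta$ contributes at most the tail of a convergent Gaussian integral in $k^2$ dimensions. This vanishes as $K\to\infty$.

\textit{Nearly singular overlaps.} Fix $F$, and let $P$ be the projection onto the orthogonal complement of its rows. Then $D=\det(F'PF'^\top)/\det(F'F'^\top)$. Put $n=\lfloor(1-\eps)^2T_*\rfloor-k$ and $a=n/2-k$, with $\eps$ so small that $2a\ge T-N+cT$.

Let $A>0$ be a $k\times k$ matrix with eigenvalues $\alpha_1\ge\dots\ge\alpha_k$. Let $\Pi_j$ project onto its first $j$ eigenvectors. The matrix $\Pi_j\cS'\Pi_j$ has rank and trace $jT$, and by \eqref{eq:form} the trace of its square is at most $jT^2/T_*$. By the Cauchy--Schwarz inequality, at least $(1-\eps)^2jT_*$ of its eigenvalues exceed $\eps$.

Consequently the range of $\Pi_j\otimes P$ contains a subspace of dimension $jn$ on which the form $\cS'$ is at least $\eps$. So for each $j$ the matrix $\mathcal H=(A^{1/2}\otimes P)\cS'(A^{1/2}\otimes P)$ has $jn$ eigenvalues not smaller than $\eps\alpha_j$. Hence
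\[
\E_{F'}\,e^{-\frac12\Tr AF'PF'^\top}=\det(1+\mathcal H)^{-1/2}\le\det(1+\eps A)^{-n/2}.
\]
Integrate against $(\det A)^{a-(k+1)/2}dA$ over $A>0$. The matrix gamma and beta integrals~\cite{MUIR} give
\[
\E_{F'}\det\big(\tfrac12F'PF'^\top\big)^{-a}\le\eps^{-ka}\,\Gamma_k(k)/\Gamma_k(n/2),
\]
where $\Gamma_k$ is the multivariate gamma function. On $\Omega'$ we have $\det(\frac12F'F'^\top)\le T^k$, so Stirling's formula yields $\E[D^{-a};F'\in\Omega']\le C^T$. The range $D<w$ thus contributes at most $w^{cT/2}C^T$. Fix $w>0$ so small that this tends to zero.

\textit{Intermediate overlaps.} There remain the contractions with $\|\rho\|_2\ge\delta$ and $D\ge w$. They form a compact subset of $\{\|\rho\|<1\}$, on which $I\ge\delta^2/2$. Take a finite $\eta$-net of this set. For a point $\rho_0$ of the net put $B=(T_*/T)\nabla I(\rho_0)$. This matrix is bounded independently of $\eta$.

Let $\mathcal J=\cS^{1/2}B\cS'^{1/2}=\sum_jx_jv_jv_j'^\top$ be a singular value decomposition. Then
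\[
T\langle B,\hat\rho\rangle=\sum_jx_jg_jg'_j,
\]
where $g_j=\langle v_j,\cS^{-1/2}F\rangle$ and $g'_j=\langle v'_j,\cS'^{-1/2}F'\rangle$ are independent standard Gaussian variables. Define $y_j\in[0,1)$ by $y_j/(1-y_j^2)=x_j$, and put $\cK=\sum y_jv_jv_j'^\top$. The normalization of the bivariate Gaussian density with correlation $y_j$ gives
\[
\E\exp\sum_j\Big(x_jg_jg'_j-\tfrac12x_jy_j(g_j^2+g_j'^2)\Big)=e^{-I(\cK)} .
\]
Since $\sum x_j^2=O(T)$, we may require that $\sum x_jy_j(g_j^2-1)\le T^{3/4}$ on $\Omega$, and likewise on $\Omega'$, for every point of the net. Also $\sum x_jy_j=\Tr\mathcal J^\top\cK=T\langle B,\Psi(\cK)\rangle$. Therefore
\begin{align*}
\log\E\big[e^{T\langle B,\hat\rho\rangle};\Omega\times\Omega'\big]
&\le T\langle B,\Psi(\cK)\rangle-I(\cK)+T^{3/4}\\
&\le T\langle B,\rho_0\rangle-T_*I(\rho_0)+T^{3/4}.
\end{align*}
The second step uses Lemma~\ref{lem:interp}, the convexity of $I$ and the choice of $B$. By Markov's inequality, the range $\|\rho-\rho_0\|_2\le\eta$ contributes at most
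\[
\exp\big(-(T_*-T+N)I(\rho_0)+C\eta T+o(T)\big).
\]
This tends to zero if $\eta$ is small. Summing over the net completes the proof.\qed

\section{A least favorable mixing}\label{app:prior}

We prove Proposition~\ref{prop:prior}.

\textit{Construction.} Let $\zeta_j\in\R^k$, $1\le j\le N$, be independent, with $\zeta_j$ the first $k$ coordinates of a uniform unit vector in $\R^{T-j+1}$. Starting from $A_N=0$, define
\[
a_j=(1-A_j)^{1/2}\zeta_j,\qquad A_{j-1}=A_j+a_ja_j^\top .
\]
Since $|\zeta_j|<1$, we have $A_j<1$ at each step. Let $a$ be the $N\times k$ matrix with rows $a_j^\top$, and put $A=A_0=a^\top a$. As $j$ decreases, $(T-j)(1-A_j)$ is a martingale which starts at $T-N$ and has increments bounded in $L^2$. Hence $A=r+O(T^{-1/2})$ in $L^2$. We take
\[
M=\big(\sqrt r\,aA^{-1}\ \big|\ O\big),
\]
where the columns of $O$ are an orthonormal basis of the orthogonal complement of the range of $a$.

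Under \eqref{eq:model} the matrix $H=a^\top X/\sqrt r$ equals $F$. For a standard Gaussian $X$ its columns instead have covariance $A/r$. In both cases $O^\top X$ is standard Gaussian and independent of $H$. So, given $a$, the density of $X$ with respect to the standard Gaussian law is $\ell_\cS(H)\,\omega(A,HH^\top)$, where
\[
\omega(A,G)=\det(A/r)^{T/2}\exp\big(\tfrac12\Tr[(rA^{-1}-1)G]\big).
\]

A standard Gaussian matrix factors as $X=\Xi U$, with $\Xi$ lower triangular and independent of $U$. The entries of $\Xi$ are independent, those below the diagonal are standard Gaussian, and $\Xi_{jj}^2$ is $\chi^2_{T-j+1}$~\cite{MUIR}. Thus $H=b^\top U/\sqrt r$, where $b$ has rows
\[
b_j=(1-A_j)^{1/2}\,\Xi_{jj}\zeta_j+\sum_{i>j}\Xi_{ij}a_i .
\]
The vector $\Xi_{jj}\zeta_j$ is standard Gaussian. Given the $a_i$ and the columns of $\Xi$ with index $i>j$, the vector $b_j$ is therefore centered Gaussian with covariance $(1-A_j)+A_j=1$. So $b$ is exactly a standard Gaussian matrix. Write $b^\top/\sqrt r=G^{1/2}\Theta$. Then $\Theta$ is a uniform $k$-frame in $\R^N$, independent of $G=HH^\top$.

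\textit{Reduction to a bounded weight.} Let $\Omega$ be the set from Proposition~\ref{prop:tail}. In the formula $\hat L_\cS=\E[\ell_\cS(H)\omega(A,G)\mid U]$, restrict the expectation to the event
\[
\|A-r\|\le K/\sqrt T,\qquad\|G-T\|\le K\sqrt T,\qquad H\in\Omega .
\]
For large $K$ this event has probability at least $1-\eps$ under \eqref{eq:model}. The restriction therefore changes $\hat L_\cS$ by at most $\eps$ in $L^1$.

On this event $\omega$ is bounded, because the terms of order $\sqrt T$ in $\log\omega$ cancel. By Stirling's formula, the density of $G$ and the Wishart density with $T$ degrees of freedom are both of order $T^{-k(k+1)/4}$ there. After averaging over $A$ given $b$, the restricted density takes the form
\begin{equation}\label{eq:weighted}
\E\big[(\ell_\cS1_\Omega)(G^{1/2}\Theta U)\,h(G,\Theta)\mid U\big],\qquad 0\le h\le C_K,
\end{equation}
where $G$ now has $T$ degrees of freedom. If $h$ is replaced by its average $\bar h(G)$ over $\Theta$, then \eqref{eq:weighted} becomes a function of $W$.

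\textit{Averaging the weight.} Put $h_0=h-\bar h$, and take two independent copies $F_i=G_i^{1/2}\Theta_iU$. Given $F_1,F_2$, the pair $(\Theta_1,\Theta_2)$ is uniform subject to $\Theta_1\Theta_2^\top=\rho$, where $\rho$ is their overlap. By Lemma~\ref{lem:rep}, the mean square error of the replacement is
\[
c_2\,\E\big[e^{(T-N)I(\rho)}q;\ F_1,F_2\in\Omega\big],\qquad
q=\E\big[h_0(G_1,\Theta_1)h_0(G_2,\Theta_2)\mid G_1,G_2,\rho\big].
\]
Since $q$ is bounded, Proposition~\ref{prop:tail} shows that this vanishes provided $q\to0$ uniformly for $\|\rho\|_2=O(T^{-1/2})$.

Fix $G_1,G_2$ and such a $\rho$. Given $\Theta_1$, we have $\Theta_2=\rho^\top\Theta_1+(1-\rho^\top\rho)^{1/2}\Theta'$, with $\Theta'$ a uniform frame orthogonal to $\Theta_1$. Let $\Theta_3$ be a conditionally independent copy of $\Theta_2$. By the Cauchy--Schwarz inequality,
\[
q^2\le C_K^2\,\E\,h_0(G_2,\Theta_2)h_0(G_2,\Theta_3).
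\]
Moreover
\[
\Theta_2\Theta_3^\top=\rho^\top\rho+(1-\rho^\top\rho)^{1/2}\rho'(1-\rho^\top\rho)^{1/2},
\]
where $\rho'$ is the overlap of two independent frames in $\R^{N-k}$.

By the density in the proof of Lemma~\ref{lem:rep} and Scheff\'e's lemma, $\sqrt N\rho'$ converges in total variation to a standard Gaussian matrix. The same then holds for $\sqrt N\Theta_2\Theta_3^\top$, and also for the rescaled overlap of independent frames in $\R^N$. A rotation invariant law of two frames is determined by the law of their overlap. So $(\Theta_2,\Theta_3)$ is within $o(1)$ of an independent pair in total variation, and $q\to0$.

We have shown that $\hat L_\cS$ is within $\eps+o(1)$ of a function of $W$ in $L^1$. It is therefore within $2\eps+o(1)$ of $\E_0[\hat L_\cS\mid W]=L_\cS$. Let $\eps\to0$.\qed

\section{The lower edge of the whitened sandwich}\label{app:edge}

Generate the subspaces by $W_T=\R^T$ and $W_{n-1}=W_n\cap w^\perp$, where $w$ is a uniform unit vector in $W_n$. Put $\cW=1_k\otimes w$. If $\hat\cG>0$ on $\R^k\otimes W_n$, the Schur complement formula gives
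\begin{equation}\label{eq:schur}
\big(\hat\cG^{-1}|_{n-1}\big)^{-1}=\hat\cG-\hat\cG\cW(\cW^\top\hat\cG\cW)^{-1}\cW^\top\hat\cG .
\end{equation}
On $\R^k\otimes W_n$ we have $\E\,\cW\cW^\top=1/n$. We also use the standard bound
\begin{equation}\label{eq:quad}
\big\|\cW^\top\hat\cG\cW-n^{-1}\btr\hat\cG\big\|_{L^4}\le C\|\hat\cG\|_2/n
\end{equation}
for quadratic forms of a uniform unit vector.

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
We keep a number $b_n$ below the spectrum of $\cS_0^{-1}|_n$, starting with $b_T=0$. Put $\cG_n=(\cS_0^{-1}|_n-b_n)^{-1}$, so that $\btr\cG_T=T$. Let $\delta=(1-\eps)/T$. Each step has three parts.

First lower $b_n$ by the least $s_n\ge0$ for which the new resolvent $\check\cG$ has $\Tr\check\cG^2\le T^{5/4}$. Then $\check\cG\le\cG_n$ and $\Tr\check\cG\le\Tr\cG_n-s_nT^{5/4}$.

Next raise it by $\delta$. This is allowed since $\|\check\cG\|\le T^{5/8}$. The resulting resolvent $\hat\cG$ satisfies $\hat\cG\le(1+o(1))\check\cG$ and $\hat\cG\le\check\cG+\delta\hat\cG^2$.

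Finally pass to $W_{n-1}$, with $b_{n-1}=b_n-s_n+\delta$. If $\cW^\top\hat\cG\cW\le1/(n\delta)$, then \eqref{eq:schur} gives
\begin{equation}\label{eq:super}
\cG_{n-1}\le\check\cG+\delta\,\hat\cG(1-n\cW\cW^\top)\hat\cG .
\end{equation}

The block traces of the last term are martingale differences with $L^2$ norm $O(T^{1/4})$. By Doob's inequality, all their partial sums have norm at most $T^{7/8}$ with probability $1-o(1)$. The right side of \eqref{eq:quad} is $O(T^{-3/8})$. By Markov's inequality and a union bound, the deviation in \eqref{eq:quad} is at most $T^{-1/16}$ at every step, again with probability $1-o(1)$.

On these two events \eqref{eq:super} holds at every step, by induction. Indeed, if it has held so far, then $\btr\cG_n\le T+T^{7/8}$, and so $\cW^\top\hat\cG\cW\le T/n+o(1)\le1/(n\delta)$. Summing the traces in \eqref{eq:super} gives $T^{5/4}\sum s_n\le k(T+T^{7/8})$. Hence
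\[
\cS_0^{-1}|_n>b_n\ge(1-\eps)(1-n/T)-o(1).
\]

As $\eps$ is arbitrary, the median of the lowest eigenvalue is at least $1-n/T-o(1)$. This eigenvalue is a $2\|\cS_0^{-1}\|$-Lipschitz function of a Haar matrix in $SO(T)$ that defines $W_n$. Such a function deviates from its median by a fixed amount with probability at most $e^{-cT}$~\cite{MECKES}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Write $\Phi=\Phi_{\cS_0\cS_0}$. The map $1+\Phi:B\mapsto T^{-1}\btr(\cS_0B\cS_0)$ preserves positivity, and $(1-r)\|1+\Phi\|\le1-c$. So $Q=\sum_{j\ge0}(1-r)^j(1+\Phi)^j(1_k)$ is bounded and positive, and
\[
Q-(1-n/T)(1+\Phi)Q\ge1\qquad(n\ge N).
\]
For small fixed $\eta$ put $\cS_1=(\cS_0^{-1}-\eta Q)^{-1}$ and
\[
g=T^{-1}\btr\cS_1=1+\eta(1+\Phi)Q+O(\eta^2).
\]
Apply Lemma~\ref{lem:edge} to the template $g^{-1/2}\cS_1g^{-1/2}$. With probability $1-o(1)$, for all $n\ge N$,
\begin{equation}\label{eq:gap}
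\cS_0^{-1}|_n\ge\eta Q+(1-n/T)g^{-1}-\eta/4\ge1-n/T+\eta/2 .
\end{equation}
This proves the norm bound.

Now let $\cG_n=(\cS_0^{-1}|_n-1+n/T)^{-1}$, frozen from the first $n$ at which $\cS_0^{-1}|_n\ge1-n/T+\eta/2$ fails. Up to and including that index, $c\le\cG_n\le C$ on $\R^k\otimes W_n$. Before freezing, $\cG_{n-1}$ is given by \eqref{eq:schur} with $\hat\cG=\cG_n+\cG_n^2/T+O(T^{-2})$.

Put $e_n=\|T^{-1}\btr\cG_n-1\|$ and condition on $W_n$. By \eqref{eq:quad}, the bounded matrix $(\cW^\top\hat\cG\cW)^{-1}$ equals $n/T+O(e_n+T^{-1/2})$ in $L^2$. For a unit vector $v$ we have $|\cW^\top\hat\cG v|=O(T^{-1/2})$ in $L^4$. Thus the increment $\langle v,(\cG_{n-1}-\cG_n)v\rangle$ is $O(1/T)$ in $L^2$. In its conditional mean the two terms $\pm\langle v,\cG_n^2v\rangle/T$ cancel, leaving $O((e_n+T^{-1/2})/T)$.

Let $d_n$ be the supremum over unit vectors $v$ of the $L^2$ norm of $\langle v,(\cG_n-\cS_0)v\rangle$. Then $d_T=0$, and $\|e_n\|_{L^2}\le Cd_n$ by polarization. Summing the increments gives
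\[
d_n\le CT^{-1/2}+\frac CT\sum_{m>n}d_m .
\]
Gronwall's inequality yields $d_N=O(T^{-1/2})$. By \eqref{eq:gap}, freezing occurs with probability $o(1)$.
\end{proof}

\end{document}
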